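# Edge Complexity of Probabilistic Roadmaps via Layered Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A roadmap is $(\delta,\epsilon)$-complete if it always returns a path at most $1+\epsilon$ times as long as the shortest path of clearance $\delta$. We determine how many edges, and how much total edge length, this guarantee requires in $[0,1]^d$. The bounds are tight up to a factor $C^d$, with $C$ absolute, for $0\le\epsilon\le1$ and small $\delta$. When the start and goal may connect to any sample, the answer for fixed $d\ge3$ is $\Theta(\delta^{-d}m^{d-2})$ edges, where $m=\min\{\epsilon^{-1/2},\sqrt d/\delta\}$. An explicit roadmap that does not depend on the obstacles attains this bound, and in the worst case knowing the obstacles does not help. The plane is different: $\Theta(\delta^{-2}\log 2m)$ edges are needed without knowledge of the obstacles, and $\Theta(\delta^{-2})$ with it. We also determine the extra cost of restricting the start and goal to a small connection radius.

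## I. Introduction

The Probabilistic Roadmap Method (PRM) [1] chooses a set of configurations, proposes edges between them, and keeps the edges that pass a collision check. Tsao, Solovey and Pavone [2] gave the method a finite, worst-case guarantee called $(\delta,\epsilon)$-completeness. For small $\epsilon$, they showed that it is achieved by a net of resolution about $\epsilon\delta$ with connection radius about $2\delta$.

Their bounds concern samples, but most of the cost of a roadmap lies in its edges. The number of edges governs memory and search time, and their total length governs collision checking [4]. In fixed dimension, the roadmap of [2] and its refinements [3], [4] have order $\delta^{-d}\epsilon^{-2d}$ edges, while the lower bound of [2] does not involve $\epsilon$. *How small can a roadmap with this guarantee be, when both its samples and its edges may be chosen freely?*

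**Statement of Contributions:** We answer this question up to a factor $C^d$. The answer depends on the clearance $\delta$, the stretch $\epsilon\in[0,1]$, and the radius $r$ within which the start and goal are attached to the roadmap. The lower bounds assume $\delta\le10^{-5}$ and either $r\le1/50$ or $r=\infty$.

First, we prove lower bounds on edges, total length and samples that hold even when the roadmap is designed for a known environment. They therefore apply to every method of pruning a roadmap. Second, we give an explicit roadmap, independent of the environment, that meets all three bounds at once for $d\ge3$. It uses a different connection radius at each of several scales, and we show that a single radius cannot match its number of edges. Third, in the plane this roadmap has an extra logarithmic factor of edges. We prove that the factor is necessary for an unknown environment and removable for a known one.

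Sections II and III give related work and definitions. Section IV states the construction and the results, Section V sketches the arguments, and Section VI concludes. Full proofs follow the references.

## II. Related work

Asymptotic optimality of PRM was established for random samples in [5] and for low-dispersion samples in [6]. The finite guarantee studied here is from [2]. Dayan et al. [3] reduced the number of samples with a staggered grid. Panasoff and Solovey [4] reduced it further with the lattice $A_d^*$, and proposed the length of the edges at a vertex as a measure of collision-checking cost. Both works improve the factor that depends on $d$ and keep the exponents of $\epsilon$. Roadmap spanners [7], [8] discard edges or samples after seeing the environment, in exchange for some stretch.

Several of our tools come from geometry. The lower bounds for Euclidean Steiner spanners of Le and Solomon [9] and Bhore and Tóth [10] use the fact that a near-shortest path stays in a thin ellipsoid and mostly follows its axis. Lemma 2 is an integral form of that argument. Our roadmap is a relative of Arora's portals [11] and of the beamlets of Donoho and Huo [12], which also join points on dyadic walls and have $O(n^2\log n)$ segments on an $n\times n$ grid. Spacing Steiner points at relative distance $\sqrt\epsilon$ appears in [13]. The Pythagorean estimate for the length saved by a chord is familiar from Jones [14]. Our main step is to show that these savings pay for the rounding errors at all scales together.

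## III. Preliminaries

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\ell(\cdot)$ denotes length. We write $A\lesssim B$ if $A\le C^dB$ for an absolute constant $C$, and we put $D=d^{d/2}$. The Fréchet distance between two curves is the infimum, over monotone parametrizations, of the largest distance between corresponding points.

### A. Motion planning

A problem consists of a free space $\mathcal F\subset[0,1]^d$ and two points $x_{\rm start},x_{\rm goal}$, called the *terminals*. A path is *$\delta$-clear* if the closed ball of radius $\delta$ around each of its points lies in $\mathcal F$. We write $\mathrm{OPT}_\delta$ for the infimum of the lengths of $\delta$-clear paths between the terminals.

### B. Roadmaps

A *roadmap* is a finite graph $H=(\mathcal X,E)$ with $\mathcal X\subset[0,1]^d$ and straight edges. Its total edge length is $w(H)$.

To solve a problem with *query radius* $r\in(0,\infty]$, add the terminals as new vertices. Join each terminal to every vertex within distance $r$, including the other terminal. Then delete the edges that are not contained in $\mathcal F$, and return a shortest path. The graph of [2] is the special case in which $E$ consists of all pairs within distance $r$.

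### C. Sampling distributions

A *wall of level $L$* is a hyperplane $\{x_k=jL/\sqrt d\}$ with $j\in\mathbb Z$. It is *transversal* to a unit vector $\tau$ if $|\tau_k|\ge1/\sqrt d$.

**Definition 1 (Wall nets).** If $L/h$ is a positive integer, $\mathcal X(L,h)$ is the set of points of $[0,1]^d\cap(h/\sqrt d)\mathbb Z^d$ that lie on a wall of level $L$.

Every segment of length at least $L$ meets a wall of level $L$ transversal to it. Rounding the meeting point to the grid $(h/\sqrt d)\mathbb Z^d$ keeps it on that wall and moves it by at most $h/2$.

### D. Completeness as a benchmark

**Definition 2.** A roadmap is *$(\delta,\epsilon,r)$-complete for $\mathcal F$* if, for all terminals with $\mathrm{OPT}_\delta<\infty$, it returns a path of length at most $(1+\epsilon)\mathrm{OPT}_\delta$. It is *universal* if this holds for every $\mathcal F$.

Universality is the notion of [2], except that we use a weak inequality so as to include $\epsilon=0$.

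## IV. Edge Complexity of PRM

We always assume $0<\delta<1/2$ and $0\le\epsilon\le1$, with $r=\infty$ if $\epsilon=0$. Define

$$m=\min\{\epsilon^{-1/2},\ \sqrt d/\delta\},$$

$$
\begin{aligned}
\mathsf E&=\delta^{-d}m^{d-2}+r^{-d}\epsilon^{-(d-1)},\\
\mathsf W&=\delta^{1-d}m^{d-1}+r^{1-d}\epsilon^{-(d-1)},\\
\mathsf N&=\delta^{-d}+r^{-d}\epsilon^{-(d-1)/2}.
\end{aligned}
$$

The terms containing $r$ are zero when $r=\infty$. The upper bounds come from the following construction.

> **Algorithm 1: Layered Net Roadmap (LNR).** Input: $d,\delta,\epsilon,r$.
>
> 1. Set $\kappa=\delta/12$ and $\eta=\kappa/1000$. A *level* is a number $2^j\eta$ with $j\in\mathbb Z$.
> 2. Let $\mu$ be the least power of two with $\mu\ge\sqrt{2/\epsilon}$, and set $\Lambda=\mu\eta$. Let $R$ be the largest level not exceeding $\min\{\Lambda,r/6\}$. If $\epsilon=0$, set $\mu=\Lambda=R=\infty$.
> 3. Call a level $L$ *admissible* if $\min\{\eta,R\}\le L\le\min\{\Lambda,\sqrt d\}$. Set $h(L)=L/\mu$ if $L\ge R/2$, and $h(L)=\eta$ otherwise.
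> 4. The samples are the points of $\mathcal X_L=\mathcal X(L,h(L))$, over all admissible $L$.
> 5. For admissible $L$ and $L'\in\{L,2L\}$, join $x\in\mathcal X_L$ to $y\in\mathcal X_{L'}$ if $|x-y|\le9L$. Call this an edge *of level $L$*.

For admissible $L$, the ratio $L/h(L)$ is an integer and

$$L/\mu\le h(L)\le\min\{L,\eta\}.\tag{1}$$

### A. Main Results

**Theorem 1 (Necessary Conditions).** *Let $\delta\le10^{-5}$, and let $r\le1/50$ or $r=\infty$.*

*(a) For each of the inequalities*
$$|E|\gtrsim D\,\mathsf E,\qquad w(H)\gtrsim D\,\mathsf W,\qquad|\mathcal X|\gtrsim D\,\mathsf N,$$
*there is a free space $\mathcal F$ such that every roadmap that is $(\delta,\epsilon,r)$-complete for $\mathcal F$ satisfies it.*

*(b) If $d=2$, every universal roadmap has $|E|\gtrsim\mathsf E+\delta^{-2}\log m$.*

**Theorem 2 (Sufficient Conditions).** *The roadmap $H$ produced by LNR is universal. It satisfies $w(H)\lesssim D\,\mathsf W$, $|\mathcal X|\lesssim D\,\mathsf N$, and*
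$$|E|\lesssim\begin{cases}D\,\mathsf E,&d\ge3,\\ \mathsf E+\delta^{-2}\log m,&d=2.\end{cases}$$
*Moreover, for every rectifiable curve $\gamma$ in $[\delta,1-\delta]^d$ there is a polygonal path with the same endpoints, at Fréchet distance less than $\delta/2$ from $\gamma$, and of length at most $(1+\epsilon)\ell(\gamma)$. Its first and last steps have length at most $r$, and its other steps are edges of $H$.*

**Theorem 3 (Known Planar Environments).** *Let $d=2$. For every $\mathcal F$, some subgraph of the LNR roadmap with $O(\mathsf E)$ edges is $(\delta,\epsilon,r)$-complete for $\mathcal F$.*

The proofs are in Sections VII-A, VII-B and VII-C.

### B. Discussion

In the range of Theorem 1, these results determine all three costs up to a factor $C^d$, both for universal roadmaps and for roadmaps tailored to a worst-case environment. The two settings differ only in the number of edges in the plane.

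For $d=2$, $\epsilon=0$ and $r=\infty$, one fixed graph with $O(\delta^{-2}\log(1/\delta))$ edges returns, in every environment, a path no longer than $\mathrm{OPT}_\delta$. By the sample bound of [2], guaranteeing any path at all already takes order $\delta^{-2}$ samples.

The roadmap is the restriction to the cube of a periodic graph, so it can be generated from a template as proposed in [2].

**Evaluating the Bounds:** Table I compares orders of growth. Each entry in its last two rows is optimal for the given query radius. Increasing the query radius beyond order $\delta/\sqrt\epsilon$ brings no further gain. The constants in LNR are large and have not been optimized, so the table does not predict performance at moderate $\epsilon$.

*Table I. Orders of growth for fixed $d$, $\delta\le10^{-5}$ and $(50\delta)^2\le\epsilon\le1/2$.*

| Roadmap | Samples | Edges | Total length |
|---|---|---|---|
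| [2]–[4], $r\approx2\delta$ | $\delta^{-d}\epsilon^{-d}$ | $\delta^{-d}\epsilon^{-2d}$ | $\delta^{1-d}\epsilon^{-2d}$ |
| LNR, $r=2\delta$ | $\delta^{-d}\epsilon^{-(d-1)/2}$ | $\delta^{-d}\epsilon^{-(d-1)}$ | $\delta^{1-d}\epsilon^{-(d-1)}$ |
| LNR, $r=\delta/\sqrt\epsilon$ | $\delta^{-d}$ | $\delta^{-d}\epsilon^{-(d-2)/2}$ if $d\ge3$; $\delta^{-2}\log(1/\epsilon)$ if $d=2$ | $\delta^{1-d}\epsilon^{-(d-1)/2}$ |

### C. Implications for a Single Connection Radius

**Corollary 1.** *Fix $d$ and let $\delta\le10^{-5}$. Suppose that a universal roadmap with query radius $r\in(0,\infty]$ contains every pair of samples within distance $r$ as an edge. Then*
$$|E|=\Omega\big(\delta^{-d}\min\{\epsilon^{-(d-1)/2},\delta^{-d}\}\big).$$

See Section VIII-B for the proof. In the range of Table I, the classical connection rule thus loses a factor of order at least $\epsilon^{-1/2}$ for $d\ge3$, whatever the samples and the radius. In the plane it pays at least $\epsilon^{-1/2}$ where $\log(1/\epsilon)$ suffices.

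## V. Proof Sketches

The arguments use three elementary estimates, proved in Section VIII-A.

**Lemma 1.**

*(a) A curve of length $\ell$ whose endpoints are at distance $c$ is within Fréchet distance $\frac12\sqrt{\ell^2-c^2}$ of its chord.*

*(b) Consider two consecutive segments with lengths $b,b'$ and unit directions $\tau,\tau'$, and let $\theta=|\tau-\tau'|$. Replacing them by their chord saves length at least $\frac{bb'\theta^2}{2(b+b')}$, and moves the path by Fréchet distance at most $\frac{bb'\theta}{b+b'}$.*

*(c) Let a polygonal path have vertices $q_0,\dots,q_n$, where $q_{k+1}-q_k=\ell_k\tau_k$ with $\ell_k>0$ and $|\tau_k|=1$. Move each $q_k$ by $\xi_k$, with $\xi_0=\xi_n=0$. The length increases by at most*
$$\sum_{k=1}^{n-1}|\xi_k|\,|\tau_k-\tau_{k-1}|+\sum_{k=0}^{n-1}\frac{|\xi_{k+1}-\xi_k|^2}{2\ell_k}.\tag{2}$$

### A. Proof Sketch for Theorem 1

Place parallel screens at distance $L$, with holes staggered so that no line passes through three consecutive screens. A query across a dozen screens must use roadmap edges. Yet it has a $\delta$-clear solution only $O(\delta^2/L)$ longer than the straight segment. For $L=O(\delta/\sqrt\epsilon)$, the roadmap must therefore supply edges within distance $O(\delta)$ and angle $O(\delta/L)$ of that segment.

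Averaging over queries shows that the edges of length $O(L)$ have total length at least of order $(L/\delta^2)^{d-1}$. For $d\ge3$ the largest scale dominates the count. For $d=2$ every dyadic scale contributes order $\delta^{-2}$ edges.

### B. Proof Sketch for Theorem 2

We replace the curve by a nearby polygon and cut its corners. Each corner has a scale $a$, at which it turns by $O(\delta/a)$ and accounts for a saving of order $\delta^2/a$.

We then subdivide the sides at walls, with levels that grow geometrically away from each corner, and round the subdivision points to samples. Along a straight side the first sum in (2) vanishes, and the second is a geometric series dominated by the scale $a$. The cost near a corner is thus $O(\eta\delta/a)$, which is less than the saving. On the remaining parts, rounding increases the length by a factor of at most $1+\epsilon$.

### C. Proof Sketch for Theorem 3

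A shortest path bends only near obstacles. Hence an edge of level $L$ that is used near a corner points almost at an obstacle at distance $O(L)$. Seen from the edge, that obstacle blocks an interval of directions of width about $\delta/L$, next to a free direction. A direction can play this role at only boundedly many scales, so the sum over scales telescopes.

## VI. Conclusion and future work

For small clearance, we determined the edge complexity and total length of $(\delta,\epsilon)$-complete roadmaps up to a factor $C^d$. We did not determine the base of this factor. Two other questions remain. One is whether layered connection radii can be combined with the lattices of [4] to give useful constants. The other is how quickly the subgraph of Theorem 3 can be computed from collision checks, since our proof only shows that it exists.

## VII. Proofs

### A. Proof of Theorem 1

#### 1) Counting over queries

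Equip $\mathbb R^d\times S^{d-1}$ with the product of Lebesgue measure and the uniform probability measure. The volume estimates used below are collected in Section VIII-C.

**Lemma 2.** *Let $0<\Delta\le2T$, and let $Q\subset\mathbb R^d\times S^{d-1}$ have measure $\gtrsim1$. Suppose that for each $(x,u)\in Q$, the roadmap returns a path from $x$ to $x+Tu$ of length at most $T+\Delta$, in which edges of $H$ have total length at least $T/4$. Then*
$$|\mathcal X|\gtrsim\frac{D}{T\,(T\Delta)^{(d-1)/2}},\qquad\sum_{e\in E:\ \ell(e)\le3T}\ell(e)\gtrsim\frac{D}{\Delta^{d-1}}.$$

*Proof.* The path lies in the ellipsoid with foci $x$ and $x+Tu$ and major axis $T+\Delta$. Its minor semiaxes are $\frac12\sqrt{2T\Delta+\Delta^2}\le\sqrt{T\Delta}$, so its volume is
$$V\lesssim D^{-1}T(T\Delta)^{(d-1)/2}.$$
For a fixed point $y$ and direction $u$, the set of $x$ whose ellipsoid contains $y$ has volume $V$. Every path contains a sample, so $|\mathcal X|V\gtrsim1$. This is the first bound.

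Let $\tau_e$ be the direction in which the path traverses an edge $e$. Summing over the path gives
$$\sum_e\ell(e)\,|\tau_e-u|^2=2\sum_e\ell(e)\big(1-\langle\tau_e,u\rangle\big)\le2\Delta.$$
Set $\varphi=4\sqrt{\Delta/T}$. The edges with $|\tau_e-u|>\varphi$ have total length at most $T/8$. Hence the edges of $H$ on the path with $|\tau_e-u|\le\varphi$ have total length at least $T/8$. Each is used once, has length at most $3T$, and has its midpoint in the ellipsoid.

A fixed edge, in either orientation, meets these conditions on a set of queries of measure $\lesssim\varphi^{d-1}V\lesssim D^{-1}T\Delta^{d-1}$. Integrating over $Q$ gives the second bound. ∎

#### 2) The terms containing $r$

Let $r\le1/50$. Take $\mathcal F=[0,1]^d$, $T=4r$, $\Delta=\epsilon T$ and $Q=[1/3,2/3]^d\times S^{d-1}$. For each query the straight segment is $\delta$-clear. The two edges at the terminals have total length at most $2r$, so edges of $H$ contribute at least $T/2$. Lemma 2 gives
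$$|\mathcal X|\gtrsim Dr^{-d}\epsilon^{-(d-1)/2},\qquad w(H)\gtrsim Dr^{1-d}\epsilon^{-(d-1)},\qquad|E|\gtrsim Dr^{-d}\epsilon^{-(d-1)}.\tag{3}$$

#### 3) The terms containing $\delta$

This part holds for every $r$. Fix $L$ with
$$400\delta\le L\le L_{\max}:=\min\{400\delta/\sqrt\epsilon,\ \sqrt d/250\}.$$
The range is nonempty, and $L_{\max}\ge\delta m/250$.

*The environment.* Let $v=(1,\dots,1)/\sqrt d$. Call $\langle x,v\rangle$ the *height* of $x$. Let $\Gamma\subset v^\perp$ be a cubic lattice with covering radius $13\delta$, and choose $z\in v^\perp$ with $\operatorname{dist}(2z,\Gamma)=13\delta$.

For each integer $j$, the $j$-th *screen* is the hyperplane at height $jL$. Its *hole centers* are the points that project to $\Gamma$ if $j$ is even, and to $\Gamma+z$ if $j$ is odd. Obtain $\mathcal F_L$ from the cube by removing the points of each screen that are farther than $3\delta$ from all its hole centers.

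Suppose a free segment meets three consecutive screens, at points with projections $y_1,y_2,y_3$. Then $y_1-2y_2+y_3=0$, which puts $2z$ within $12\delta$ of $\Gamma$. This is impossible. Thus every free segment changes height by less than $3L$.

*The queries.* Set $T=15L$ and $U=\{y/|y|:y\in[1,3/2]^d\}$. The cone over $U$, cut off at radius $\frac32\sqrt d$, contains a box of volume $2^{-d}$. Hence $U$ has measure $\gtrsim1$. Every $u\in U$ satisfies $0<u_k\le3/(2\sqrt d)$ and $\langle u,v\rangle\ge2/3$.

Let $Q$ consist of the pairs $(x,u)\in[0.4,0.7]^d\times U$ such that $x$ and $x+Tu$ are both at distance at least $L/8$ from every screen. For $x_0\in[0.4,0.6]^d$ and $u\in U$, at least half of the values $t\in[0,L]$ give $(x_0+tv,u)\in Q$. Averaging over $t$ shows that $Q$ has measure $\gtrsim1$. All terminals lie in $[0.4,0.8]^d$.

*A short clear path.* The segment from $x$ to $x+Tu$ crosses at most 16 screens. Move each crossing point to a nearest hole center of its screen, a distance of at most $13\delta$. The resulting path has at most 17 pieces, each rising by at least $L/8$. On each piece, the ratio of lateral motion to rise is at most
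$$\frac{\sqrt5}2+\frac{26\delta}{L/8}<2.$$
A point of the path within distance $\delta$ of a screen is therefore within lateral distance $2\delta$ of a hole center. Its $\delta$-ball meets the screen only inside that hole. The path is also far from the boundary of the cube, so it is $\delta$-clear.

By (2), its length is at most $T+17\cdot4(26\delta)^2/L\le T+46000\,\delta^2/L$. Since $\epsilon T\le15\cdot400^2\delta^2/L$, we obtain
$$(1+\epsilon)\mathrm{OPT}_\delta\le T+\Delta,\qquad\Delta:=2.5\cdot10^6\,\delta^2/L\le2T.$$

*Conclusion.* The terminals differ in height by at least $10L$, and the two edges at the terminals account for less than $6L$. Edges of $H$ thus contribute length at least $4L\ge T/4$. By Lemma 2, every roadmap complete for $\mathcal F_L$ satisfies
$$|\mathcal X|\gtrsim\frac{D}{L\delta^{d-1}},\qquad\sum_{e:\ \ell(e)\le45L}\ell(e)\gtrsim D\Big(\frac L{\delta^2}\Big)^{d-1}.\tag{4}$$
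The choice $L=400\delta$ gives $|\mathcal X|\gtrsim D\delta^{-d}$. The choice $L=L_{\max}$ gives $w(H)\gtrsim D\delta^{1-d}m^{d-1}$ and, after division by $45L$, gives $|E|\gtrsim D\delta^{-d}m^{d-2}$. For each quantity, choose between this environment and the empty one according to which term is larger. This proves (a).

For (b), a universal planar roadmap satisfies (4) for every $L=2^j\cdot400\delta\le L_{\max}$ with $j\ge0$. The number of these scales is $\gtrsim1+\log m$. Divide (4) by $L$ and sum over the scales. Each edge contributes at most $\sum_{L\ge\ell(e)/45}\ell(e)/L\le90$. Hence $|E|\gtrsim\delta^{-2}(1+\log m)$, and (3) supplies the other term. ∎

### B. Proof of Theorem 2

It suffices to prove the size bounds and the statement about curves. Indeed, a $\delta$-clear path lies in $[\delta,1-\delta]^d$, and any path within Fréchet distance $\delta/2$ of it is collision-free. Let $\gamma$ be parametrized by arc length. We may assume that its endpoints differ.

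#### 1) Simplifying the curve

Consider a polygonal path whose vertices $p_0,\dots,p_J$ lie on $\gamma$ in order and include its endpoints. Side $i$ joins $p_{i-1}$ to $p_i$, and has length $c_i$ and direction $\tau_i$. Put $\theta_i=|\tau_{i+1}-\tau_i|$. Call side $i$ *paid* if the corresponding arc of $\gamma$ has length at least $c_i+\kappa^2/(2c_i)$.

**Lemma 3.** *There is such a path $P$ in which every side is within Fréchet distance $4\kappa$ of its arc. If $J\ge2$, then all $c_i\ge\kappa/2$ and all sides but the last are paid. In that case, either the last side is also paid or $c_J\theta_{J-1}\ge\kappa$.*

*Proof.* Start at the beginning of $\gamma$. Given $p_{i-1}=\gamma(t_{i-1})$, write
$$c(t)=|\gamma(t)-p_{i-1}|,\qquad\Phi(t)=(t-t_{i-1})^2-c(t)^2.$$
Let $t_i$ be the first later time at which both $c(t)\ge\kappa$ and $\Phi(t)\ge4\kappa^2$. If there is none, let $t_i=\ell(\gamma)$. Stop when $t_i=\ell(\gamma)$. The process terminates, since every step but the last has length at least $2\kappa$.

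A side produced by the first rule has $c_i\ge\kappa$ and saves at least
$$\sqrt{c_i^2+4\kappa^2}-c_i\ge\frac{2\kappa^2}{c_i+\kappa}\ge\frac{\kappa^2}{c_i}.\tag{5}$$

If $\Phi(t_i)\le4\kappa^2$, the side is within Fréchet distance $\kappa$ of its arc by Lemma 1(a). Otherwise, let $t'<t_i$ be the last time with $\Phi(t')=4\kappa^2$. Then $c(t)\le\kappa$ on $[t',t_i]$. By Lemma 1(a), the arc before $t'$ stays within $2\kappa$ of $p_{i-1}$. The side stays within $\kappa$ of $p_{i-1}$, so the Fréchet distance is at most $3\kappa$.

Now let $J\ge2$, and write $\theta=\theta_{J-1}$, taking $\theta=0$ if $c_J=0$. If $c_J\theta\ge\kappa$, then $c_J\ge\kappa/2$ and we are done. Otherwise merge the last two sides. By Lemma 1(b), this adds less than $\kappa$ to the Fréchet distance. As $\theta\le2$, the merged side has length
$$c'\ge c_{J-1}+c_J-c_J\theta\ge c_{J-1}-c_J\theta/2\ge c_{J-1}/2\ge\kappa/2.$$
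By (5), it saves at least $\kappa^2/c_{J-1}\ge\kappa^2/(2c')$, so it is paid. ∎

#### 2) Cutting the corners

For $1\le i<J$, define the scale of corner $i$ by
$$a_i=\min\{c_i,\ c_{i+1},\ \kappa/\theta_i\}\ge\kappa/2.$$
By Lemma 3, either $a_i=\kappa/\theta_i$ or $a_i$ is the length of an adjacent paid side. In the first case $\kappa^2/a_i=a_i\theta_i^2$. In the second, $\kappa^2/a_i$ is at most twice the saving of that side. Each side meets at most two corners, so
$$\sum_i\frac{\kappa^2}{a_i}\le\sum_ia_i\theta_i^2+4\big(\ell(\gamma)-\ell(P)\big).\tag{6}$$

Let $\lambda_i$ be the largest level not exceeding $\min\{a_i/128,\Lambda\}$. It is admissible, since $a_i/128\ge\eta$. Choose two *cut points*
$$p_i-b\tau_i\ \text{ with }b\in[a_i/16,\ a_i/8],\qquad p_i+b'\tau_{i+1}\ \text{ with }b'\in[3a_i/16,\ a_i/4].$$
Choose each on a wall of level $\lambda_i$ transversal to its side, and assign it level $\lambda_i$. Replace the part of $P$ between the two cut points by its chord. The cuts at different corners are disjoint. Call the resulting path $P'$.

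By Lemma 1(b), cut $i$ saves at least $3a_i\theta_i^2/128$ and moves the path by at most $a_i\theta_i/8\le\kappa/8$. With (6), this gives
$$\sum_i\frac{\kappa^2}{a_i}\le43\big(\ell(\gamma)-\ell(P')\big).\tag{7}$$

The direction of the new chord lies on the shorter arc from $\tau_i$ to $\tau_{i+1}$. So at each of the two cut points, the direction of $P'$ changes by at most $\theta_i\le\kappa/a_i$.

The new chord has length at least $b'-b\ge a_i/16$, and at least $5/8$ of each old side remains. Consequently, *the level of a cut point is at most one eighth of the length of each segment of $P'$ that ends at it.*

#### 3) Subdividing at walls

Assign level $R$ to the terminals. Consider a segment of $P'$, parametrized by arc length $t\in[0,c]$, whose ends have levels $\alpha$ and $\beta$. Define
$$\rho(t)=\min\{\alpha+t/8,\ \beta+(c-t)/8,\ \Lambda\}.$$
This function is $1/8$-Lipschitz and at least $\min\{\eta,R\}$. At an end that is a cut point, it equals the level of that point.

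Set $t_0=0$ and write $\rho_k=\rho(t_k)$. If $c-t_k\le3\rho_k$, set $t_{k+1}=c$ and stop. Otherwise let $L$ be the largest level not exceeding $\rho_k$. It is admissible, since $\rho_k\le\Lambda$ and $\rho_k<c/3$. Choose $t_{k+1}\in[t_k+\rho_k,\ t_k+2\rho_k]$ on a transversal wall of level $L$, and assign this point level $L$. In this case
$$\tfrac34\rho_k\le\rho_{k+1}\le\tfrac54\rho_k.\tag{8}$$

If the segment joins the two terminals and is not subdivided, its length is at most $3R\le r$. It is then the required path. In every other case there are at least two pieces, because $\rho\le c/4$ whenever one end is a cut point.

The piece $[t_k,t_{k+1}]$ has length $\ell_k$ satisfying
$$\tfrac45\rho_k\le\ell_k\le3\rho_k.\tag{9}$$
This is immediate except for the lower bound on the last piece, where $\ell_k>\rho_{k-1}\ge\frac45\rho_k$. Each nonterminal end of the piece has a level $L$ with
$$\tfrac25\rho_k<L\le\tfrac{11}8\rho_k.\tag{10}$$
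For a subdivision point this follows from its definition and (8). For a cut point it follows from the Lipschitz bound and (9).

#### 4) Rounding to the roadmap

Round every nonterminal point of level $L$ to $\mathcal X_L$. It moves by at most $h(L)/2\le\eta/2$ and remains in the cube. The new path is at Fréchet distance at most $4\kappa+\kappa/8+\eta/2<\delta/2$ from $\gamma$.

By (10), the levels at the two ends of a piece differ by a factor less than 4, and hence by a factor at most 2. If the smaller is $L$, then (1), (9) and (10) bound the length after rounding by $7.5L+1.5L=9L$. So a piece between nonterminal points becomes an edge of $H$, or collapses to a point.

On a piece that ends at a terminal, $\rho_k\le R+3\rho_k/8$, so $\rho_k\le8R/5$. Its length after rounding is at most $(3+\frac{11}{16})\rho_k<6R\le r$.

We now bound the increase in length with (2). Only cut points contribute to the first sum, and corner $i$ contributes at most $\eta\kappa/a_i$. For the second sum there are two kinds of pieces.

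*Pieces with $\rho_k\ge R$.* By (10), their nonterminal ends have level $L\ge R/2$, so $h(L)=L/\mu$. By (9) and (10), such a piece contributes at most
$$\frac1{2\ell_k}\Big(\frac{11\rho_k}{8\mu}\Big)^2\le\frac{2\ell_k}{\mu^2}\le\epsilon\,\ell_k.$$

*Pieces with $\rho_k<R$.* Terminals have level $R$, and $R\le\Lambda$. So the minimum defining $\rho_k$ is attained by a term belonging to a cut point. Say $\rho_k=\alpha+t_k/8$ with $\alpha=\lambda_i$; the other end is symmetric. Since $\lambda_i<\Lambda$, we have $\lambda_i>a_i/256$. Charge the piece to this end of the segment.

On the piece, $\alpha+t/8\le\rho_k+\ell_k/8\le\frac{11}8\ell_k$. Therefore
$$\frac1{\ell_k}\le2\int_{t_k}^{t_{k+1}}\frac{dt}{(\alpha+t/8)^2}.$$
The pieces charged to this end thus satisfy $\sum1/\ell_k\le16/\alpha$. Each contributes at most $\eta^2/(2\ell_k)$, so together they contribute at most $8\eta^2/\alpha\le2048\eta^2/a_i$. Each corner has four such ends.

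Since $\eta\kappa+8192\eta^2\le\kappa^2/100$, the rounded path has length at most
$$(1+\epsilon)\ell(P')+\frac1{100}\sum_i\frac{\kappa^2}{a_i}.$$
By (7), this is at most $(1+\epsilon)\ell(P')+\ell(\gamma)-\ell(P')\le(1+\epsilon)\ell(\gamma)$.

#### 5) The size of the roadmap

Write $h=h(L)$. Since $h\le L\le\sqrt d$,
$$|\mathcal X_L|\le d\,(\sqrt d/L+1)(\sqrt d/h+1)^{d-1}\lesssim DL^{-1}h^{1-d}.$$
A ball of radius $9L$ meets at most $d(18\sqrt d+1)$ walls of level $L$. On each wall, the grid cells around the samples in the ball fit in a $(d-1)$-dimensional ball of radius $10L$. Comparing volumes shows that the ball contains $\lesssim(L/h)^{d-1}$ points of $\mathcal X_L$.

Let $E_L$ be the set of edges of level $L$. Counting from the endpoint in $\mathcal X_L\cup\mathcal X_{2L}$ gives the following bounds.

If $L<R/4$, then $h(L)=h(2L)=\eta$ and $\eta\le L\le\delta m$. Hence
$$|\mathcal X_L|\lesssim DL^{-1}\delta^{1-d},\qquad|E_L|\lesssim DL^{d-2}\delta^{-2(d-1)}.\tag{11}$$
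These levels contribute $\lesssim D\delta^{-d}$ samples and total length $\lesssim D\delta^{1-d}m^{d-1}$. They contribute $\lesssim D\delta^{-d}m^{d-2}$ edges if $d\ge3$, and $\lesssim\delta^{-2}(1+\log m)$ edges if $d=2$.

If $L\ge R/4$, then (1) gives $|\mathcal X_L|\lesssim DL^{-d}\mu^{d-1}$ and $|E_L|\lesssim DL^{-d}\mu^{2(d-1)}$. Summing geometric series bounds the samples, edges and length at these levels by
$$\lesssim DR^{-d}\mu^{d-1},\qquad\lesssim DR^{-d}\mu^{2(d-1)},\qquad\lesssim DR^{1-d}\mu^{2(d-1)}.\tag{12}$$
Such levels exist only if $R\le4\sqrt d$. If $R=\Lambda=\mu\eta$, this implies $\mu=O(m)$. Otherwise $R>r/12$, and we use $\mu=O(\epsilon^{-1/2})$. In both cases the three quantities in (12) are $\lesssim D\mathsf N$, $\lesssim D\mathsf E$ and $\lesssim D\mathsf W$. ∎

### C. Proof of Theorem 3

All constants in this proof are absolute. Let $\mathcal O$ be the closure of $\mathbb R^2\setminus\mathcal F$, and let $K=\{x:\operatorname{dist}(x,\mathcal O)\ge\delta\}$. This compact subset of $[\delta,1-\delta]^2$ contains every $\delta$-clear path.

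For each query with $\mathrm{OPT}_\delta<\infty$, choose a shortest path $\gamma$ in $K$ and apply Section VII-B to it. The resulting path has length at most $(1+\epsilon)\mathrm{OPT}_\delta$ and stays at distance greater than $\delta/2$ from $\mathcal O$. Keep the edges of $H$ used by at least one of these paths. They form a roadmap that is complete for $\mathcal F$.

Let $C_1$ be a large constant, fixed below. By (11) and (12), there are $O(\mathsf E)$ edges of level $L\le C_1\delta$ or $L\ge R/4$. It remains to show that $O(\delta^{-2})$ edges are used at the levels $C_1\delta<L<R/4$.

#### 1) Every corner is near an obstacle

Let $P_i$ consist of the parts of sides $i$ and $i+1$ within distance $17a_i$ of $p_i$. Let $\gamma_i$ be the subarc of $\gamma$ matched to $P_i$ by Lemma 3, including the whole arc of any side contained in $P_i$. We claim that $\gamma_i$ is not a straight segment.

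Suppose it is, with direction $\sigma$. The arc of a paid side is not straight, so each adjacent paid side is longer than $17a_i$. Hence $a_i=\kappa/\theta_i$.

A side contained in $P_i$ has direction $\sigma$. On a longer side, with direction $\tau$, the point at distance $17a_i$ from $p_i$ is within $4\kappa$ of the corresponding half of $\gamma_i$. This gives $|\tau-\sigma|\le8\kappa/(17a_i)$. It follows that $\theta_i\le16\kappa/(17a_i)<\theta_i$, a contradiction.

A shortest path is straight in the interior of $K$. So $\gamma_i$ has a point at distance exactly $\delta$ from $\mathcal O$, and some $o_i\in\mathcal O$ is within $\delta+4\kappa$ of $P_i$.

The three segments of $P'$ at this corner lie on lines that pass within $\kappa/8$ of $p_i$. Their directions are within $\theta_i\le\kappa/a_i$ of both $\tau_i$ and $\tau_{i+1}$. Therefore $o_i$ is within $O(a_i)$ of $p_i$ and within $O(\delta)$ of each of these three lines.

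#### 2) Properties of the edges used

Consider an edge $e$ used at level $L$, where $C_1\delta<L<R/4$. Its endpoints lie on the grid $(\eta/\sqrt2)\mathbb Z^2$. It has the following properties.

(i) *Its length is between $L/2$ and $9L$, and its distance from $\mathcal O$ exceeds $\delta/2$.* The lower bound on the length follows from (9) and (10), since rounding changes it by at most $\eta$.

(ii) *Some $o\in\mathcal O$ is within $O(L)$ of $e$ and within $O(\delta)$ of the line through $e$.* By (10), the piece that produced $e$ has $\rho_k<2.5L<R$. It was therefore charged to a corner $i$ with $a_i=O(L)$, at distance $O(L)$ from the piece. Take $o=o_i$. Within distance $O(L)$, rounding moves the line through the piece by $O(\eta)$.

(iii) *Each endpoint lies on a wall of level $L$ that makes an angle of at least $30^\circ$ with $e$.* A wall of level $2L$ is also a wall of level $L$. Each wall was chosen at an angle of at least $45^\circ$ to a side of $P$ or of $P'$. At a cut point of level $\lambda_j\ge L$, cutting changes the direction by at most $\kappa/a_j=O(\delta/L)$. Rounding changes it by $O(\eta/L)$. Both changes are small when $C_1$ is large.

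#### 3) Summing over scales

Equip $[0,1]^2\times S^1$ with area times angle. For a constant $C_2$, let $Z_L$ be the set of pairs $(x,u)$ with the following property: for some direction $u'$ at angle less than $C_2\delta/L$ from $u$, the segment from $x$ to $x+(L/8)u'$ stays at distance greater than $\delta/4$ from $\mathcal O$. These sets are open and decrease as $L$ grows.

Take $e$ and $o$ as above. Orient $e$, with direction $\tau$, so that the projection of $o$ onto its line is not behind its midpoint. Let $I$ be the initial subsegment of $e$ of length $L/8$. Define $B_e$ as the set of pairs $(x,u)$ such that

- $x$ lies in the rectangle of width $\delta/4$ with axis $I$, and
- the ray from $x$ in direction $u$ passes within $\delta/8$ of $o$.

For these $x$ we have $\langle o-x,\tau\rangle\ge L/8$ and $|o-x|=O(L)$. Thus $B_e$ has measure $\Omega(L\delta\cdot\delta/L)=\Omega(\delta^2)$.

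By (ii), every $(x,u)\in B_e$ has $u$ at angle $O(\delta/L)$ from $\tau$. Fix $C_2$ larger than the implied constant. By (i), the segment from $x$ to $x+(L/8)\tau$ stays at distance greater than $\delta/4$ from $\mathcal O$. Hence $B_e\subset Z_L$.

Next fix a sufficiently large constant integer $k$. If $(x,u)\in B_e$ and $u'$ is at angle less than $C_2\delta/(2^kL)$ from $u$, then the ray in direction $u'$ passes within $\delta/4$ of $o$ before travelling $2^kL/8$. Therefore
$$B_e\subset Z_L\setminus Z_{2^kL}.$$

Finally, a pair $(x,u)$ belongs to $B_e$ for only $O(1)$ edges of level $L$. The endpoints of such an edge lie within $10L$ of $x$ and within $O(\delta)$ of the line through $x$ in direction $u$. Fix $C_1$ so large that, by (iii), they lie on walls of level $L$ at an angle of at least $20^\circ$ to $u$. There are $O(1)$ such walls, each with $O(\delta/\eta)=O(1)$ eligible grid points.

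The number of edges used at level $L$ is thus $O(\delta^{-2})$ times the measure of $Z_L\setminus Z_{2^kL}$. Since the sets $Z_L$ are nested, these measures sum to at most $2\pi k$ over all levels. ∎

## VIII. Appendix for Auxiliary Results

### A. Proof of Lemma 1

(a) Let the endpoints be $p$ and $q$, and let $y$ be the point a fraction $t$ of the way along the curve. Then
$$
\begin{aligned}
|y-(1-t)p-tq|^2&=(1-t)|y-p|^2+t|y-q|^2-t(1-t)c^2\\
&\le t(1-t)(\ell^2-c^2)\le\tfrac14(\ell^2-c^2).
\end{aligned}
$$

(b) The chord has squared length $(b+b')^2-bb'\theta^2$, which gives the saving. The point dividing the chord in the ratio $b:b'$ differs from the corner by the vector $bb'(\tau'-\tau)/(b+b')$. Match these two points and interpolate linearly.

(c) By concavity of the square root,
$$|\ell_k\tau_k+\xi|\le\ell_k+\langle\tau_k,\xi\rangle+\frac{|\xi|^2}{2\ell_k}.$$
Apply this with $\xi=\xi_{k+1}-\xi_k$, and sum the linear terms by parts. ∎

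### B. Proof of Corollary 1

Constants here may depend on $d$. Put $n=|\mathcal X|$ and $F=\min\{\epsilon^{-(d-1)/2},\delta^{-d}\}$. By (4), both $n$ and $|E|$ are $\Omega(\delta^{-d})$ for every $r$.

Partition the cube into $q=O(\max\{1,r^{-d}\})$ cells of diameter at most $r$. The samples in a cell form a clique, so convexity gives
$$|E|\ge\frac n2\Big(\frac nq-1\Big).$$
If $r>1/50$, then $n/q=\Omega(\delta^{-d})$. If $r\le1/50$, then (3) gives $n/q=\Omega(\epsilon^{-(d-1)/2})$. In both cases $n/q=\Omega(F)$.

If $n/q\ge2$, the display gives $|E|=\Omega(\delta^{-d}F)$. Otherwise $F=O(1)$, and $|E|=\Omega(\delta^{-d})$ is already the required bound. ∎

### C. Volume Estimates

The unit ball has volume $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$. By Stirling's formula, both $\omega_d$ and $\omega_{d-1}$ are within a factor $C^d$ of $D^{-1}$.

For a unit vector $\tau$ and $\varphi\le1$, the cone over the cap $\{u\in S^{d-1}:|u-\tau|\le\varphi\}$, cut off at radius 1, lies in a cylinder of height 1 and radius $\varphi$. The cap therefore has uniform measure at most $\omega_{d-1}\varphi^{d-1}/\omega_d\lesssim\varphi^{d-1}$. For $\varphi>1$ the same bound is trivial.
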